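\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\I}{\mathcal{I}}

\title{\bf Sharp limits of the delete-$d$ jackknife in testing the strength of many instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Huang, Wang and Yao (2023) test for weak instruments by dividing the difference between the 2SLS and OLS estimators by a delete-$d$ jackknife standard error. This paper determines how well such a test can be calibrated. We consider one endogenous variable, $K_n/n\to\alpha\in(0,1)$ weak i.i.d.\ instruments in general position, and i.i.d.\ errors with eight moments and a bounded first-stage density. The jackknife deletes $d\to\infty$ observations and retains a fraction $q>\alpha$. With normal errors, the ratio of the jackknife estimate to the variance of the subsample difference has the exact limiting range $[q,\,q\{1+q/(1-\alpha)\}]$ over all instrument distributions, and normal instruments give the upper end. We then construct, for each $c\in(\alpha,1)$, a non-normal model in which every jackknife with $q>c$ has the same limit as in the normal model, while the true variance is larger. Hence no continuous function of finitely many such jackknives is consistent. Suppose a critical value is built in this way, from jackknives that delete no more than the test does, and is valid whenever the concentration parameter is $o(\sqrt n)$. In the normal model it must be too large by the factor $1+q/(1-\alpha)$, and a rescaling of the original test attains this bound.
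\end{abstract}

\section{Introduction}

In an instrumental variable (IV) regression whose number of instruments $K_n$ is proportional to the sample size $n$, the properties of the usual estimators depend on the order $s_n$ of the concentration parameter (Bekker, 1994; Chao and Swanson, 2005; Mikusheva and Sun, 2022). Huang, Wang and Yao (2023, hereafter HWY) test $s_n/n\to0$ by comparing the two-stage least squares (2SLS) and ordinary least squares (OLS) estimators on a random subsample. They standardise the difference with a jackknife that deletes $d$ observations, with $d$ proportional to $n$, and their Theorem 3 states that this jackknife is consistent for general i.i.d.\ instruments. Their simulations use normal instruments, delete 45\% of the sample, and show sizes close to the nominal ones.

Two lines of work bear on this procedure. The first is the classical theory of the jackknife. It is biased upwards in general (Efron and Stein, 1981; Bousquet and Houdr\'e, 2019), and deleting many observations makes it consistent for asymptotically linear statistics, including nonsmooth ones (Shao and Wu, 1989). The difference between 2SLS and OLS is a quadratic form in the errors, so the second result need not apply.

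The second line studies resampling when the dimension grows. Cattaneo, Jansson and Ma (2019) justify the jackknife with $O(\sqrt n)$ first-stage covariates. With $\alpha n$ normal regressors, El Karoui and Purdom (2018) prove that the delete-one jackknife overstates the variance of an OLS coefficient by the factor $1/(1-\alpha)$. Clart\'e et al.\ (2024) obtain the limits of subsampling, the jackknife and the bootstrap for regularised regression, again with normal regressors. These two papers are the closest to ours. El Karoui and Purdom note that their corrections depend on the data generating model, and suggest that universal ones may be hard to find. To our knowledge, sharp bounds over all designs have not been obtained for this problem. Nor has it been settled whether several jackknives, combined, can reveal the correction that is needed.

This paper answers both questions for the statistic of HWY with one endogenous variable. We work under Assumptions \ref{a1} and \ref{a2} below, let $d\to\infty$, and write $q>\alpha$ for the limit of $(n-d)/n$ and
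\[
\Lambda(q)=1+\frac{q}{1-\alpha}.
\]
Our first contribution is the limit of the jackknife for an arbitrary design (Theorem \ref{t1}). With normal errors, its ratio to the variance of the subsample difference has the exact limiting range $[q,q\Lambda(q)]$ (Theorem \ref{t2}). Theorem 3 of HWY therefore does not hold, and no deterministic rescaling restores it. The result also accounts for their simulations, in which $q\Lambda(q)$ happens to lie between $0.92$ and $1.03$.

Our main contribution is a lower bound for combinations of jackknives. For any $c\in(\alpha,1)$ we construct one model, with non-normal instruments and errors, that has the same jackknife limits as the normal model at every $q>c$ and a strictly larger variance (Theorem \ref{t3}). This rules out every continuous function of finitely many jackknives, including extrapolation in $d$. For nulls with $s_n=o(\sqrt n)$, it also identifies the test that is best in the normal model, among valid tests whose critical values are such functions and whose jackknives delete no more than the test does (Corollary \ref{c2}). An impossibility result of a similar flavour, for unbiased estimation of the variance of cross-validation, is due to Bengio and Grandvalet (2004).

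Section \ref{s2} gives the model and Section \ref{s3} the results. Section \ref{s4} compares them with the simulations of HWY, and Section \ref{s5} concludes. Proofs are in the Appendix.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $S\subset\{1,\dots,n\}$, $I_S$ is the diagonal matrix with entries $w_i=1\{i\in S\}$. The symbols $\E_S$ and $\Var_S$ refer to a uniformly chosen subset of size $r=n-d$, with the data held fixed, and a bar denotes $\E_S$. The constant $C$ may change from line to line.

\section{Model and assumptions}\label{s2}

We observe $y,Y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times K}$, where $K=K_n$, $K/n\to\alpha\in(0,1)$ and
\[
y=Y\beta+u,\qquad Y=\mu+V,\qquad \mu=Z\pi .
\]
A \emph{model} is a sequence of such distributions indexed by $n$.

\begin{assumption}\label{a1}
(a) The rows of $Z$ are i.i.d., and any $K$ of them are almost surely linearly independent. (b) $\|\mu\|^2=o_p(n)$ and $\sum_i\mu_i^4=o_p(n)$.
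\end{assumption}

\begin{assumption}\label{a2}
The pairs $(V_i,u_i)$ are i.i.d.\ and independent of $Z$. Their law does not depend on $n$, and has zero mean, a nonsingular covariance matrix and finite eighth moments. The variable $V_i$ has a bounded density.
\end{assumption}

Assumption \ref{a1}(a) makes 2SLS well defined on every subsample. It holds whenever the rows have a density. Since $\|\mu\|^2$ has order $s_n$, the first half of (b) is the null hypothesis of HWY. Both halves hold if $\|\mu\|^2=o_p(\sqrt n)$, and we let $\mathcal M$ be the class of models that satisfy this condition and both assumptions. Assumption \ref{a2} is stronger than the error condition of HWY. The models we construct satisfy their assumptions as well as ours.

The errors enter through
\[
\gamma=\frac{\sigma_{Vu}}{\sigma_V^2},\qquad e_i=u_i-\gamma V_i,\qquad
\tau^2=\frac{\sigma_e^2}{\sigma_V^2},\qquad
\nu=\frac{\E(V_i^2e_i^2)}{\sigma_V^2\sigma_e^2}>0 .
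\]
We have $\nu=1$ whenever $e_i$ is independent of $V_i$, and in particular for normal errors. A \emph{normal model} has standard normal instruments and jointly normal errors.

Put $q_n=r/n$, $\lambda_n=d/n$, $\alpha_n=K/n$ and $a=K/r$. We call $d=d_n$ \emph{admissible} if $d\to\infty$ and $q_n\to q\in(\alpha,1]$. Thus $d=o(n)$ is allowed, but a bounded $d$ is not. Let $P_S$ be the projection onto the column space of $I_SZ$, and let $P$ be the full-sample projection. The subsample difference and the jackknife of HWY are
\[
\hat\theta_S=\frac{Y'P_Sy}{Y'P_SY}-\frac{Y'I_Sy}{Y'I_SY},\qquad
\hS_d=\frac{nr}{d}\Var_S(\hat\theta_S).
\]
Their test draws one more uniform subset $S$ of size $r$. At level $\varepsilon$ it rejects when
\[
T_n=n\hat\theta_S^2/\hS_d
\]
exceeds the upper $\varepsilon$ quantile $x_\varepsilon$ of $\chi^2_1$. We have restored the factor $n$, which their Step 4 omits and the scaling of $\hS_d$ requires.

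\section{The limits of jackknife calibration}\label{s3}

\subsection{Limits of the difference and of the jackknife}

For symmetric matrices let $\langle B,B^*\rangle_\nu=\nu\sum_iB_{ii}B^*_{ii}+\sum_{i\ne j}B_{ij}B^*_{ij}$, with associated norm $\|\cdot\|_\nu$. Define
\[
A_S=P_S-aI_S,\qquad
W_d=\frac1n\E_S\|A_S\|_\nu^2,\qquad
J_d=\frac{r}{nd}\E_S\|A_S-\bar A\|_\nu^2 .
\]
The quantities $W_d$ and $J_d$ depend only on $Z$ and $\nu$. Since $\|A_S\|_F^2=K(1-a)$, $W_d$ is bounded away from zero and infinity for admissible $d$ and for $d=0$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold and let $d$ be admissible.

(a) $\hS_d=\tau^2J_d/\alpha^2+o_p(1)$. The same is true if $\Var_S$ is computed from a simple random sample of $m\to\infty$ subsets.

(b) For a uniform subset $S$ independent of the data, there are $\zeta_n\dto N(0,1)$ such that
\begin{equation}\label{exp}
\sqrt n\,\hat\theta_S=\frac{\tau W_d^{1/2}}{\alpha}\,\zeta_n
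-\frac{\gamma(q-\alpha)}{\alpha\sigma_V^2}\,\frac{\|\mu\|^2}{\sqrt n}\{1+o_p(1)\}+o_p(1).
\end{equation}
Part (b) also holds for the full sample, with $d=0$ and $q=1$.
\end{theorem}

In $\mathcal M$, the asymptotic variance of $\sqrt n\hat\theta_S$ is thus $\tau^2W_d/\alpha^2$. We write $\Sigma_0=\tau^2W_0/\alpha^2$ for the full-sample value. When $\nu=1$ it tends to $\tau^2(1-\alpha)/\alpha$, as in Corollary 1 of HWY.

\begin{remark}
If $\gamma\neq0$ and $\|\mu\|^2/\sqrt n\pto\infty$, Theorem \ref{t1} gives $T_n\pto\infty$. The test then rejects with probability tending to one, although the null $s_n/n\to0$ is true. So the centred limit in Theorem 2(a) of HWY needs $s_n=o(\sqrt n)$ under endogeneity. This is why we ask for correct size only on $\mathcal M$, which is the weaker demand.
\end{remark}

\subsection{Sharp bounds over all designs}

By Theorem \ref{t1}, the jackknife estimates the variance of the subsample difference multiplied by $R_d=J_d/W_d$. The first two parts of the next theorem hold in finite samples.

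\begin{theorem}\label{t2}
Suppose that any $K$ rows of $Z$ are linearly independent and that $1\le d<n-K$.

(a) For every $\nu>0$, $R_d\ge q_n$.

(b) If $\nu=1$, then $R_d\le q_n\{1+q_n/(1-\alpha_n)\}$. Equality holds if and only if $\bar P=\E_SP_S$ is a linear combination of $P$ and the identity.

(c) Let $d$ be admissible. For normal instruments and any $\nu$, $R_d\pto q\Lambda(q)$. For each $b\in[0,1]$ there is a model in $\mathcal M$ with normal errors, not depending on $d$, in which
\[
R_d\pto q\{1-b+b\Lambda(q)\}.
\]
\end{theorem}

Part (a) is a conditional version of Hoeffding's (1948) bound on the variance of a $U$-statistic, and is of the Efron--Stein type. The proof of (b) is the projection argument that shows the residual variance to be the best quadratic unbiased estimator under normality (Hsu, 1938). Part (c) shows that neither bound can be improved.

\begin{corollary}\label{c1}
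Let $d$ be admissible. Over the models in $\mathcal M$ with normal errors, the limit points of the rejection probability of $\{T_n>x_\varepsilon\}$ form exactly the interval
\[
\bigl[\Pr\{\chi^2_1>q\Lambda(q)x_\varepsilon\},\ \Pr\{\chi_1^2>qx_\varepsilon\}\bigr].
\]
Over the same models, the probability limits of $\hS_d/\Sigma_0$ form exactly the interval
\[
\frac{q-\alpha}{1-\alpha}\,\bigl[1,\ \Lambda(q)\bigr].
\]
\end{corollary}

The endpoints of the second interval differ by the factor $\Lambda(q)>1/(1-\alpha)$. So for every admissible $d$, no deterministic multiple of $\hS_d$ is consistent, even when the errors are known to be normal. With normal instruments the test has the right size exactly when $q^2=(1-\alpha)(1-q)$. As $\alpha\downarrow0$, the solution tends to $(\sqrt5-1)/2$.

\subsection{Two models with the same jackknives}

One could try to learn the unknown factor from the way $\hS_d$ changes with $d$. Our main result shows that this fails. For $\alpha<c\le q\le1$ put
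\[
\Gamma(q,c)=1+\frac{q(c-\alpha)}{(1-\alpha)(q-\alpha)},
\]
and note that $\Gamma(q,q)=\Lambda(q)$.

\begin{theorem}\label{t3}
Let $M_0\in\mathcal M$ be a normal model with $\tau=\tau_0$, and let $c\in(\alpha,1)$. There is a model $M_c\in\mathcal M$, with the same $K_n$ and with all moments finite, that has the following properties for every admissible $d$ with $q>c$.

(a) In both $M_0$ and $M_c$,
\[
\hS_d\pto\tau_0^2\,\frac{q-\alpha}{\alpha}\,\Lambda(q).
\]

(b) With $v_0(q)=\tau_0^2(q-\alpha)/(q\alpha)$,
\[
\sqrt n\hat\theta_S\dto N\{0,v_0(q)\}\ \text{ in }M_0,\qquad
\sqrt n\hat\theta_S\dto N\{0,\Gamma(q,c)v_0(q)\}\ \text{ in }M_c .
\]
Part (b) also holds for the full sample, with $q=1$.
\end{theorem}

The construction splits the population at random into two groups, each with its own instruments. In the first group the instruments are normal, and there are about $c$ of them per observation. In the second they have very unequal scales, so that subsample leverages are close to zero or one. In both models the jackknife limit is a quadratic polynomial in $q$. The size of the first group and the error parameters $\tau$ and $\nu$ are chosen to match its three coefficients.

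\subsection{The best valid jackknife test}

\begin{corollary}\label{c2}
Let $d,d_1,\dots,d_k$ be admissible, with retained fractions $q,q_1,\dots,q_k$. Let $\varphi$ be a continuous function and put $\hat\varphi=\varphi(\hS_{d_1},\dots,\hS_{d_k})$.

(a) If $\hat\varphi/\Sigma_0\pto1$ in $M_0$, then $\hat\varphi/\Sigma_0\pto1/\Gamma(1,c)<1$ in $M_c$ for every $c\in(\alpha,\min_jq_j)$. Hence $\hat\varphi$ is not consistent on $\mathcal M$.

(b) Suppose that the test $\{n\hat\theta_S^2>\hat\varphi\}$ has limiting rejection probability at most $\varepsilon$ in every model of $\mathcal M$. Let $q_*=\min(q,q_1,\dots,q_k)$. Then in $M_0$ the probability limit of $\hat\varphi$ is at least $\Gamma(q,q_*)\,v_0(q)\,x_\varepsilon$.

(c) The test $\{qT_n>x_\varepsilon\}$ has limiting rejection probability at most $\varepsilon$ in every model of $\mathcal M$. If all $q_j\ge q$, it attains the bound in (b), which is then $\Lambda(q)v_0(q)x_\varepsilon$. In that case no test in (b) has greater limiting power in a normal model with $\|\mu\|^2/\sqrt n\pto\text{const}$.
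\end{corollary}

The correct critical value in $M_0$ is $v_0(q)x_\varepsilon$. Multiplying $T_n$ by $q$ therefore gives a valid test that is conservative by the factor $\Lambda(q)$ in the normal model. Adding jackknives that delete fewer observations recovers none of this loss.

\begin{remark}\label{r2}
The bound concerns the jackknife, and not the information in the sample. Let $\hat e_i$ be the OLS residuals. The OLS estimator tends to $\beta+\gamma$ and $\sum_i\mu_i^4=o_p(n)$. So the sample means of $Y_i^2$, $\hat e_i^2$ and $Y_i^2\hat e_i^2$ converge to $\sigma_V^2$, $\sigma_e^2$ and $\E(V_i^2e_i^2)$. This gives consistent estimators of $\tau$ and $\nu$, and hence of $\Sigma_0$. By \eqref{exp}, the resulting full-sample test has limiting size $\varepsilon$ throughout $\mathcal M$. Resampling methods that compare particular pairs of subsamples, as in Xu, Zhu and Shao (2022), are also outside the scope of Corollary \ref{c2}.
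\end{remark}

\section{A numerical illustration}\label{s4}

HWY take $q=0.55$ and $\alpha\in\{q/3,q/2,2q/3\}$. Table \ref{tab} evaluates our formulas at these values. Its row of reported sizes averages the six entries of their Table 2 with one endogenous variable and normal errors. We have run no new simulations.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
$\alpha$ & $q/3$ & $q/2$ & $2q/3$\\
\midrule
Limit of $\hS_d/\Sigma_0$, normal model & 0.75 & 0.67 & 0.54\\
Limit of $R_d$, normal model & 0.92 & 0.97 & 1.03\\
Limiting size of $T_n$, normal model (\%) & 6.0 & 5.4 & 4.7\\
Size reported by HWY (\%) & 6.2 & 5.3 & 5.4\\
Largest limiting size of $T_n$ over $\mathcal M$ (\%) & 14.6 & 14.6 & 14.6\\
Limiting size of $qT_n$, normal model (\%) & 1.1 & 0.9 & 0.7\\
\bottomrule
\end{tabular}
\caption{The jackknife test at the nominal 5\% level with $q=0.55$.}\label{tab}
\end{table}

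The reported sizes are close to the predicted ones. They are near 5\% because, for normal instruments, $q=0.55$ nearly solves $q\Lambda(q)=1$. With other instruments the size can be almost three times the nominal level.

\section{Conclusion}\label{s5}

With many weak instruments and normal errors, the delete-$d$ jackknife determines the variance of the difference between 2SLS and OLS only up to the factor $1+q/(1-\alpha)$. Once non-normal errors are allowed, no continuous combination of finitely many admissible jackknives removes the ambiguity. A researcher who wants the jackknife test should multiply its statistic by $q$, and one who wants the nominal size can use Remark \ref{r2}.

We have not treated bounded $d$ or several endogenous variables. We also leave open the sharp upper bound on $R_d$ when $\nu\neq1$, and whether Corollary \ref{c2}(b) is sharp when $q_*<q$.

\appendix
\section{Proofs of main results}

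\subsection{Proof of Theorem \ref{t1}}

We begin with three lemmas. Put $Q(B)=V'Be$ and $B_S=A_S-\bar A$. The first lemma is of a familiar kind; see Bhansali, Giraitis and Kokoszka (2007) for scalar errors.

\begin{lemma}\label{l1}
Let Assumption \ref{a2} hold, and let $B$ and $B^*$ be nonrandom and symmetric.

(a) $\E Q(B)=0$ and $\Cov\{Q(B),Q(B^*)\}=\sigma_V^2\sigma_e^2\langle B,B^*\rangle_\nu$. Moreover, $\E Q(B)^4\le C\|B\|_F^4$ and $\E(V'BV-\sigma_V^2\tr B)^2\le C\|B\|_F^2$.

(b) If $\|B\|\le C$, $\|B\|_F^2\le Cd$, $d\to\infty$ and $\Var\{Q(B)\}/d\to v$, then $Q(B)/\sqrt d\dto N(0,v)$.
\end{lemma}

\begin{proof}
The first two moments are direct calculations that use $\E V_ie_i=0$. Let $L$ be the strictly lower triangular part of $B$. Then $Q(B)$ is the sum of the martingale differences
\[
X_i=B_{ii}V_ie_i+V_i(Le)_i+e_i(LV)_i ,
\]
which satisfy $(\E X_i^4)^{1/2}\le C(B^2)_{ii}$. The inequalities of Burkholder and Minkowski give the fourth moment bound.

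For (b), $\sum_i\E X_i^4\le C\|B\|^2\|B\|_F^2=o(d^2)$. The sum of the conditional variances of the $X_i$ is a constant plus
\[
\sigma_V^2\|Le\|^2+\sigma_e^2\|LV\|^2+2\sum_iB_{ii}\{\E(V_1^2e_1)(Le)_i+\E(V_1e_1^2)(LV)_i\}.
\]
Its variance is at most $C\|L\|^2\|B\|_F^2$. Triangular truncation is bounded in the Schatten 4-norm, that is, $\tr\{(L'L)^2\}\le C\tr(B^4)$ with $C$ absolute (Gohberg and Krein, 1970, Chapter III). Hence $\|L\|^2=O(\sqrt d)$, and this variance is $o(d^2)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

\begin{lemma}\label{l2}
Suppose that any $K$ rows of $Z$ are linearly independent and that $r>K$.

(a) The matrices $P_S-\bar P$, $I_S-q_nI$ and $B_S$ have zero trace, operator norm at most 2, and squared Frobenius norm at most $Cd$.

(b) $\Var_S\{\tr(A_SB)\}\le Cd\|B\|^2$ for every fixed $B$, and $\Var_S(\|A_S\|_\nu^2)\le Cd$.
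\end{lemma}

\begin{proof}
Suppose $|S\setminus S'|=j$. The ranges of $P_S$ and $P_{S'}$ both contain $I_SZx$ whenever $Zx$ vanishes on the $2j$ indices of the symmetric difference of $S$ and $S'$. So $P_S-P_{S'}$ is a difference of two projections of rank at most $2j$. Since $j\le d$, this gives (a).

When $j=1$, the nuclear norm of $A_S-A_{S'}$ is at most 6, and so is the $\ell^1$ norm of its diagonal. Exchanging one deleted index therefore changes $\tr(A_SB)$ by at most $6\|B\|$. It changes $\|A_S\|_\nu^2=K(1-a)+(\nu-1)\sum_iA_{S,ii}^2$ by at most $C$. Revealing the $d$ deleted indices one at a time gives a martingale whose increments obey the same bounds, which proves (b).
\end{proof}

The next lemma is a crude form of the small ball bound of Rudelson and Vershynin (2015).

\begin{lemma}\label{l3}
Under Assumptions \ref{a1} and \ref{a2}, there is $c_0>0$ such that $\min_{|S|=r}Y'P_SY\ge c_0n$ with probability tending to one.
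\end{lemma}

\begin{proof}
Write $P_S=OO'$, where $O$ has $K$ orthonormal columns. By the Cauchy--Binet formula, some $K$ rows of $O$ have determinant at least $2^{-n/2}$ in absolute value. Given $Z$ and the $V_i$ outside these rows, $O'Y$ has a density bounded by $2^{n/2}C^K$. A ball of radius $\sqrt{xn}$ in $\mathbb R^K$ has volume at most $(Cx)^{K/2}$. Hence $\Pr(Y'P_SY\le xn)\le(Cx)^{K/2}$ for all $x>0$. Take $x$ small and sum over at most $2^n$ subsets.
\end{proof}

The same tail bound gives $\E(Y'PY)^{-1}=O(n^{-1})$, which is Assumption 3 of HWY.

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: linearisation.} Let $H_S$ be either $P_S$ or $I_S$, and put $D^*=\sigma_V^2\tr H_S$. We have $y=(\beta+\gamma)Y+e-\gamma\mu$ and $H_S\mu=I_S\mu$. The corresponding estimator therefore equals $\beta+\gamma+N_S/D_S$, where
\begin{align*}
N_S&=Q(H_S)+\sum_{i\in S}\xi_i, & \xi_i&=\mu_ie_i-\gamma\mu_iV_i-\gamma\mu_i^2,\\
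D_S&=V'H_SV+\sum_{i\in S}\xi_i^*, & \xi_i^*&=2\mu_iV_i+\mu_i^2 .
\end{align*}
By Assumption \ref{a1}(b), the sums of $|\xi_i|$, $|\xi^*_i|$, $\xi_i^2$ and $\xi_i^{*2}$ are all $o_p(n)$. Also, $\Var_S(\sum_{i\in S}x_i)\le\lambda_n\sum_ix_i^2$ for any numbers $x_i$. With $Q_S=Q(H_S-\bar H)$, Lemmas \ref{l1} and \ref{l2} give
\begin{gather*}
\E_S(N_S-\bar N-Q_S)^2=o_p(d),\qquad \E_SQ_S^4=O_p(d^2),\qquad \bar N=o_p(n),\\
\Var_S(D_S)=O_p(d),\qquad \E_S|D_S-D^*|=o_p(n).
\end{gather*}
Now write
\[
\frac{N_S}{D_S}-\frac{\bar N}{\bar D}-\frac{Q_S}{D^*}
=\frac{N_S-\bar N-Q_S}{D_S}+Q_S\Bigl(\frac1{D_S}-\frac1{D^*}\Bigr)+\frac{\bar N(\bar D-D_S)}{D_S\bar D}.
\]
On the event of Lemma \ref{l3}, $D_S\ge c_0n$ for all $S$, and
\[
|D_S^{-1}-D^{*-1}|\le Cn^{-1}\min(1,|D_S-D^*|/n).
\]
Each of the three terms thus has $\E_S$-mean square $o_p(d/n^2)$; for the middle one, use the Cauchy--Schwarz inequality. Subtracting the two estimators gives
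\begin{equation}\label{lin}
\hat\theta_S=\theta^*+\frac{Q(B_S)}{K\sigma_V^2}+\rho_S,\qquad \E_S\rho_S^2=o_p(d/n^2),
\end{equation}
where $\theta^*$ does not depend on $S$.

\emph{Step 2: concentration.} Condition on $Z$, and put $X_S=Q(B_S)/\sqrt d$ and $f(x)=\min(x^2,M)$. Lemmas \ref{l1}(a) and \ref{l2}(a) give $\E\{X_S^2-f(X_S)\}\le C/M$.

For independent subsets $S$ and $S'$, the covariance of $X_S$ and $X_{S'}$ is $\sigma_V^2\sigma_e^2\langle B_S,B_{S'}\rangle_\nu/d$. Given $S'$, it has mean zero over $S$ and, by Lemma \ref{l2}(b), variance $O(1/d)$. Its absolute value is therefore at most $d^{-1/4}$, except for a fraction $O(d^{-1/2})$ of the pairs.

Consider any sequence of $(Z,S,S')$ that obeys this bound, and pass to a subsequence on which the two variances converge. By Lemma \ref{l1}(b) and the Cram\'er--Wold device, $(X_S,X_{S'})$ tends to a pair of independent normal variables. Hence $\Cov\{f(X_S),f(X_{S'})\}\to0$ uniformly over such triples. It follows that $\Var\{\E_Sf(X_S)\mid Z\}\to0$ uniformly in $Z$. Letting $M\to\infty$, we obtain
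\[
\E_SX_S^2=\sigma_V^2\sigma_e^2\,\E_S\|B_S\|_\nu^2/d+o_p(1).
\]
Since $\E_SX_S=0$, this and \eqref{lin} prove the first claim in (a).

With $m$ sampled subsets, the averages of $X_S$ and $X_S^2$ change by $O_p(m^{-1/2})$, because $\E_SX_S^4=O_p(1)$. The average of $\rho_S^2$ has conditional mean $\E_S\rho_S^2$. This proves the second claim.

\emph{Step 3: a single subset.} For a random $S$ we have $D_S/D^*\pto1$ and $Q(H_S)=O_p(\sqrt n)$. Assumption \ref{a1}(b) gives $\sum_{i\in S}\xi_i=-\gamma q_n\|\mu\|^2+o_p(\sqrt n)$. Therefore
\[
\sqrt n\hat\theta_S=\frac{\sqrt n\,Q(A_S)}{K\sigma_V^2}
-\frac{\gamma q\|\mu\|^2}{\sigma_V^2\sqrt n}\Bigl\{\frac1\alpha-\frac1q+o_p(1)\Bigr\}+o_p(1).
\]
By Lemma \ref{l2}(b), $\|A_S\|_\nu^2/n=W_d+o_p(1)$. Apply Lemma \ref{l1}(b), with $n$ in place of $d$, conditionally on $(Z,S)$ and along subsequences. This gives (b), and the argument is unchanged when $d=0$.
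\end{proof}

\subsection{A family of designs}

Fix $b\in[0,1]$ and $c\in[\alpha,1)$ with $bc\le\alpha$, and put
\[
g=bc,\qquad h=\alpha-g .
\]
Note that $h\le\alpha(1-b)$. Choose integers $k_1$ and $k_2$ with $k_1+k_2=K-1$, $k_1/n\to g$ and $k_2/n\to h$. Take $k_1=0$ if $g=0$, and $k_2=0$ if $h=0$.

Assign each observation independently to group $\I_1$ with probability $b$, and to group $\I_2$ otherwise. Let $Z_{i1}$, $z_i\in\mathbb R^{k_1}$, $z_i^*\in\mathbb R^{k_2}$ and $z_i^{**}\in\mathbb R^{K-1}$ be standard normal, and let $U_i$ be uniform on $[0,1]$, all independent. The first instrument is $Z_{i1}$. The other $K-1$ instruments are
\[
\bigl(1\{i\in\I_1\}\,z_i',\ \ 1\{i\in\I_2\}\exp(-t_nU_i)\,z_i^{*\prime}\bigr)+\eta_nz_i^{**\prime},
\]
where $t_n$ is large and $\eta_n>0$ is small. We call this the design $(b,c)$. Its rows are i.i.d.\ and have a density.

We take $\pi=(n^{-1/2},0,\dots,0)'$. Then $\|\mu\|^2\to1$ almost surely, so Assumption \ref{a1} holds, and so does Assumption 1 of HWY with $s_n=1$. The design $(1,\alpha)$ is the normal design up to a rescaling of the columns, which does not affect any $P_S$.

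\begin{lemma}\label{l4}
The constants $t_n$ and $\eta_n$ can be chosen, independently of $d$ and $\nu$, so that for every admissible $d$ with $q>c$,
\[
qW_d\pto g(q-c)+\nu\Delta,\qquad
J_d\pto g(q-c)\Bigl(1+\frac q{1-c}\Bigr)+\nu\Delta,
\]
where $\Delta=gc+qh-\alpha^2$. The first limit also holds for $d=0$.
\end{lemma}

The proof rests on the following leave-one-out calculation. We use the standard fact that the inverse of a $k\times k$ standard Wishart matrix, with at least $(1+\epsilon)k$ degrees of freedom, has operator norm $O(1/k)$ in every fixed $L^p$ (Chen and Dongarra, 2005).

\begin{lemma}\label{l5}
Consider a standard normal $N\times k$ design with rows $z_i$. Let $S$ and $S'$ be nonrandom subsets, and put $F=S\setminus S'$ and $F'=S'\setminus S$. Suppose that $|S|/N\to q$, $|S'|/N\to q$, $|S\cap S'|/N\to q^2$ and $k/N\to c\in(0,q)$. Then
\[
k-\E\,\tr(P_SP_{S'})=\frac{k|F|}{|S|}+\frac{k|F'|}{|S'|}-\frac{|F||F'|}{N}\Bigl\{\frac{c}{q^2(1-c)}+o(1)\Bigr\}.
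\]
\end{lemma}

\begin{proof}
Put $G_S=\sum_{i\in S}z_iz_i'$, $\omega=1-c/q$ and $\psi=N\,\E\,\tr(G_S^{-1}G_{S'}^{-1})$. For $i\in S$, the Sherman--Morrison formula gives
\[
G_S^{-1}z_i=(1-P_{S,ii})\,G_{S\setminus i}^{-1}z_i .
\]
Here $1-P_{S,ii}$ has a beta distribution and tends to $\omega$ in $L^2$. Removing a row from $S$ or $S'$ changes the inverse by a matrix of rank one, so it changes $\psi$ by $O(1/N)$.

Take expectations in the identity $\tr\,G_{S'}^{-1}=\sum_{i\in S}z_i'G_{S'}^{-1}G_S^{-1}z_i$. The left side gives $k/(|S'|-k-1)\to c/(q\omega)$. On the right, remove $z_i$ from each inverse that contains it. The resulting quadratic form is $O(1/N)$ in $L^2$. So an index in $F$ contributes $\{\omega\psi+o(1)\}/N$, and an index in $S\cap S'$ contributes $\{\omega^2\psi+o(1)\}/N$. Thus
\[
\frac{c}{q\omega}=\psi\{q(1-q)\omega+q^2\omega^2\}+o(1)=\psi\,q\omega(1-c)+o(1),
\]
which gives $\omega^2\psi\to c/\{q^2(1-c)\}$.

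Next, $G_{S\cap S'}=G_S-G_F=G_{S'}-G_{F'}$, so
\begin{align*}
\tr(P_SP_{S'})&=\tr(G_S^{-1}G_{S\cap S'}G_{S'}^{-1}G_{S\cap S'})\\
&=k-\sum_{i\in F}P_{S,ii}-\sum_{j\in F'}P_{S',jj}+\sum_{i\in F,\,j\in F'}(z_j'G_S^{-1}z_i)(z_i'G_{S'}^{-1}z_j).
\end{align*}
By exchangeability, the first two sums have means $k|F|/|S|$ and $k|F'|/|S'|$. Each term of the last sum equals
\[
(1-P_{S,ii})(1-P_{S',jj})\,(z_j'G_{S\setminus i}^{-1}z_i)(z_i'G_{S'\setminus j}^{-1}z_j).
\]
Neither inverse involves $z_i$ or $z_j$. The product of the two bilinear forms is $O(1/N)$ in $L^2$ and has mean $\{\psi+o(1)\}/N$. Each term therefore has mean $\{\omega^2\psi+o(1)\}/N$.
\end{proof}

We also need an identity that is valid for any design of rank $K$. Write $P=OO'$ with $O'O=I$. Since $P_SO=I_SO$, we have $\tr(P_SP)=\tr(I_SP)$. So if each index is retained with probability $q_n$,
\begin{equation}\label{key}
\tr(\bar PP)=q_nK .
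\end{equation}

\begin{proof}[Proof of Lemma \ref{l4}]
\emph{Step 1: reduction to two blocks.} Order $\I_2$ by increasing $U_i$, and let $P_S^\circ$ be the following block diagonal matrix. On $\I_1$ it is the subsample projection for the normal design $(z_i)$. On $\I_2$ it is diagonal, and indicates the first $k_2$ members of $S\cap\I_2$ (all of them if there are fewer). Call $S$ regular if $|S\cap\I_j|>k_j$ for each $j$ with $k_j>0$.

Fix $n$ and a regular $S$, and set $\eta_n=0$. Multiply the second block of $I_SZ$ on the right by the inverse of its first $k_2$ retained rows. These rows become unit vectors. The entries of the later rows carry factors $\exp\{-t_n(U_i-U_j)\}$ with $U_i>U_j$. So as $t_n\to\infty$, the projection onto the last $K-1$ columns tends almost surely to $P_S^\circ$. For fixed $t_n$, this projection is continuous at $\eta_n=0$, because the columns have full rank. Including the first instrument adds a projection of rank one.

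There are finitely many subsets for each $n$. We can therefore choose $t_n$ and then $\eta_n$ so that, with probability at least $1-1/n$, $\|P_S-P_S^\circ\|_F\le2$ for all regular $S$ of all sizes.

From now on, condition on the groups and the $U_i$. We may assume that $n_1=|\I_1|$ and $n_2=|\I_2|$ satisfy $n_1/n\to b$ and $n_2/n\to1-b$. Since $q>c\ge\alpha$, Hoeffding's inequality for sampling without replacement shows that the fraction of irregular subsets is exponentially small in $n$. Hence $\E_S\|P_S-P^\circ_S\|_F^2=O_p(1)$. As $d\to\infty$, the triangle inequality lets us replace $P_S$ by $P_S^\circ$ in $J_d$ and $W_d$. Steps 2 and 3 are void if $b=0$.

\emph{Step 2: the diagonal of the first block.} Let $p_i$ be the leverage of $i$ in the whole block. It has a beta distribution and tends to $c$ in $L^2$. Fix a regular $S$ and $i\in S\cap\I_1$, and put $s=|S\cap\I_1|$.

Rotate $z_i$ onto the first coordinate axis. Then
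\[
P^\circ_{S,ii}=\frac{\|z_i\|^2}{\|z_i\|^2+\mathrm{RSS}_1},\qquad
p_i=\frac{\|z_i\|^2}{\|z_i\|^2+\mathrm{RSS}_2}.
\]
Here $\mathrm{RSS}_1$ and $\mathrm{RSS}_2$ are the residual sums of squares of the first column on the others, over $(S\cap\I_1)\setminus i$ and over $\I_1\setminus i$. The variables $\|z_i\|^2$, $\mathrm{RSS}_1$ and $\mathrm{RSS}_2-\mathrm{RSS}_1$ are independent chi-squares with $k_1$, $s-k_1$ and $n_1-s$ degrees of freedom. So $p_i/P^\circ_{S,ii}$ has a beta distribution with mean $s/n_1$ and variance at most $2d/n_1^2$. Since $\E_Ss=q_nn_1$ and $\Var_S(s)\le d$, we get
\[
\E\,\E_S\sum_{i\in\I_1}(P^\circ_{S,ii}-w_ip_i/q_n)^2=O(1).
\]
Using $\Var_S(w_i)=q_n\lambda_n$, it follows that
\begin{equation}\label{diag1}
\begin{split}
\frac1d\sum_{i\in\I_1}\Var_S(P^\circ_{S,ii})&\pto\frac{gc}{q},\qquad
\frac1n\E_S\sum_{i\in\I_1}(P^\circ_{S,ii})^2\pto\frac{gc}q,\\
\frac1d\sum_{i\in\I_1}\Var_S(P^\circ_{S,ii}-aw_i)&\pto\frac{b(c-\alpha)^2}{q}.
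\end{split}
\end{equation}

\emph{Step 3: all entries of the first block.} In this step, restrict all matrices to $\I_1$. For independent $S$ and $S'$, let
\[
\Omega=\E_S\|P_S^\circ-\bar P^\circ\|_F^2=\tfrac12\E_S\E_{S'}\|P_S^\circ-P_{S'}^\circ\|_F^2 .
\]
We have $\tr\bar P^\circ=k_1-o(1)$. By \eqref{key}, $\bar P^\circ$ has inner product $q_nk_1$ with the projection of the whole block, and $\lambda_nk_1-o(1)$ with the complementary projection. Bessel's inequality gives the nonrandom bound
\[
\Omega\le k_1-q_n^2k_1-\frac{\lambda_n^2k_1^2}{n_1-k_1}+o(1)=dg\Bigl(2-\frac{1-q}{1-c}\Bigr)+o(d).
\]

For all but a vanishing fraction of pairs, $S\cap\I_1$ and $S'\cap\I_1$ satisfy the conditions of Lemma \ref{l5} with $N=n_1$, and $|F|/d$ and $|F'|/d$ tend to $bq$. This follows from Chebyshev's inequality, since the counts involved have variance $O(d)$. For such pairs, Lemma \ref{l5} gives
\[
\tfrac12\E\|P_S^\circ-P_{S'}^\circ\|_F^2=dg\Bigl(2-\frac{1-q}{1-c}\Bigr)+o(d).
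\]
The other pairs contribute a nonnegative amount. The gap between $\Omega$ and its upper bound is thus nonnegative with mean $o(d)$, so it is $o_p(d)$. Subtracting the first limit in \eqref{diag1}, we obtain
\begin{equation}\label{off}
\frac{q}{d}\sum_{i\ne j}\Var_S(P^\circ_{S,ij})\pto gq\Bigl(2-\frac{1-q}{1-c}\Bigr)-gc=g(q-c)\Bigl(1+\frac q{1-c}\Bigr).
\end{equation}

\emph{Step 4: the second block.} Number its members $1,\dots,n_2$ in order. Let $f_i$ be the probability that $\sum_{j<i}w_j<k_2$, given $w_i=1$. Then $\E_SP^\circ_{S,ii}=q_nf_i$ and $\sum_iq_nf_i=k_2-o(1)$. Since $P^\circ_{S,ii}\le w_i$ are indicators,
\[
\Var_S(P^\circ_{S,ii}-aw_i)=(1-2a)\lambda_nq_nf_i+a^2q_n\lambda_n+q_n^2f_i(1-f_i).
\]
Given $w_i=1$, the count $\sum_{j<i}w_j$ has mean $m_i=(i-1)(r-1)/(n-1)$ and variance at most $d$. By Chebyshev's inequality,
\[
\sum_if_i(1-f_i)\le\sum_i\min\{1,d/(m_i-k_2)^2\}=O(\sqrt d).
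\]
Therefore
\begin{equation}\label{diag2}
\frac qd\sum_{i\in\I_2}\Var_S(P^\circ_{S,ii}-aw_i)\to(q-2\alpha)h+\alpha^2(1-b).
\end{equation}

\emph{Step 5: conclusion.} By \eqref{diag1} and \eqref{diag2}, the diagonal entries contribute to the limit of $J_d$ the amount
\[
\nu\{b(c-\alpha)^2+(q-2\alpha)h+\alpha^2(1-b)\}=\nu\Delta .
\]
The off-diagonal entries contribute \eqref{off}.

For $W_d$, use the second limit in \eqref{diag1}, which is immediate when $d=0$. The mean sum of the squared off-diagonal entries of $P^\circ_S-aI_S$, divided by $n$, tends to $g-gc/q$. For the diagonal entries the limit is $gc/q+h-\alpha^2/q=\Delta/q$.
\end{proof}

\subsection{Proof of Theorem \ref{t2} and Corollary \ref{c1}}

\begin{proof}[Proof of Theorem \ref{t2}]
(a) The entry $A_{S,ij}$ vanishes unless $i\in S$. The Cauchy--Schwarz inequality gives $\bar A_{ij}^2\le q_n\E_SA_{S,ij}^2$. Summing with the weights of $\|\cdot\|_\nu$ gives $\E_S\|A_S-\bar A\|_\nu^2\ge\lambda_nnW_d$, that is, $J_d\ge q_nW_d$.

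(b) When $\nu=1$, $nW_d=K(q_n-\alpha_n)/q_n$. Put $A=P-\alpha_nI$, so that $\|A\|_F^2=K(1-\alpha_n)$. The matrix $\bar A=\bar P-\alpha_nI$ has zero trace, and \eqref{key} gives $\tr(\bar AA)=K(q_n-\alpha_n)$. With $x=(q_n-\alpha_n)/(1-\alpha_n)$, Pythagoras' theorem yields
\begin{align*}
\E_S\|A_S-\bar A\|_F^2&=nW_d-\frac{K(q_n-\alpha_n)^2}{1-\alpha_n}-\|\bar A-xA\|_F^2\\
&=\lambda_nnW_d\Bigl(1+\frac{q_n}{1-\alpha_n}\Bigr)-\|\bar A-xA\|_F^2 .
\end{align*}
This proves the bound. Since $xA$ is the orthogonal projection of $\bar A$ onto the span of $P$ and $I$, it also proves the condition for equality.

(c) Apply Lemma \ref{l4} to the design $(b,\alpha)$, for which $g=b\alpha$ and $\Delta=(1-b)\alpha(q-\alpha)$. If $b=1$ or $\nu=1$, then $qW_d\pto\alpha(q-\alpha)$ and $J_d\pto\alpha(q-\alpha)\{b\Lambda(q)+1-b\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
In $\mathcal M$, Theorem \ref{t1} gives $R_dT_n\dto\chi^2_1$ and $\hS_d/\Sigma_0=R_dW_d/W_0+o_p(1)$. When $\nu=1$, $W_d/W_0\to(q-\alpha)/\{q(1-\alpha)\}$. Theorem \ref{t2}(a) and (b) confine the limits to the stated intervals, and Theorem \ref{t2}(c) attains every point.
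\end{proof}

\subsection{Proof of Theorem \ref{t3} and Corollary \ref{c2}}

\begin{proof}[Proof of Theorem \ref{t3}]
The limits in $M_0$ follow from Theorem \ref{t1} and from Lemma \ref{l4} for the design $(1,\alpha)$.

To define $M_c$, put $\delta=c-\alpha\in(0,1)$ and
\[
g=\alpha\,\frac{1-\delta}{1+\delta},\qquad h=\frac{2\alpha\delta}{1+\delta},\qquad
\nu=\frac{1-\delta}{1-c},\qquad
\tau^2=\tau_0^2\,\frac{(1+\delta)(1-c)}{(1-\delta)(1-\alpha)} .
\]
Then $g+h=\alpha$, $b=g/c\in(0,1)$ and $\nu>1$. Use the design $(b,c)$. Let $V_i$ and $e_i^*$ be independent standard normal variables, and put
\[
e_i=C_1|V_i|^{(\nu-1)/2}e_i^*,\qquad u_i=\gamma V_i+e_i ,
\]
where $\gamma$ is arbitrary and $C_1$ is chosen so that $\sigma_e^2=\tau^2$. Then $\E V_ie_i=0$. The identity $\E|V_i|^{\nu+1}=\nu\,\E|V_i|^{\nu-1}$ shows that these errors have the required value of $\nu$. Thus $M_c\in\mathcal M$, and it does not depend on $d$.

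By scaling, we may assume $\tau_0=1$. Our choices give
\[
\tau^2g=\frac{\alpha(1-c)}{1-\alpha},\qquad
\tau^2\nu\Delta=\frac{\alpha}{1-\alpha}\{c(1-\delta)+2q\delta-\alpha(1+\delta)\}=\frac{\alpha\delta(1+2q-c-\alpha)}{1-\alpha}.
\]
By Lemma \ref{l4}, for every $q>c$,
\begin{align*}
\tau^2J_d&\pto\frac{\alpha}{1-\alpha}\{(q-c)(1+q-c)+(c-\alpha)(1+2q-c-\alpha)\}\\
&=\frac{\alpha}{1-\alpha}(q-\alpha)(1+q-\alpha)=\alpha(q-\alpha)\Lambda(q).
\end{align*}
Theorem \ref{t1}(a) now proves (a).

The limit of $\tau^2qW_d$ in Lemma \ref{l4} is smaller than that of $\tau^2J_d$ by $\tau^2gq(q-c)/(1-c)=\alpha q(q-c)/(1-\alpha)$. Hence
\[
\tau^2qW_d\pto\alpha(q-\alpha)+\frac{\alpha q(c-\alpha)}{1-\alpha}=\alpha(q-\alpha)\Gamma(q,c).
\]
The same formula holds for $d=0$, with $q=1$. Theorem \ref{t1}(b) proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By Theorem \ref{t3}(a) and continuity, $\hat\varphi$ has the same probability limit $\varphi_0$ in $M_0$ and in every $M_c$ with $c<\min_jq_j$. The limit of $\Sigma_0$ in $M_c$ is $\Gamma(1,c)$ times its limit in $M_0$. This proves (a).

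For (b), take $c<q_*$. By Theorem \ref{t3}(b), validity in $M_c$ requires $\varphi_0\ge\Gamma(q,c)v_0(q)x_\varepsilon$. Let $c\uparrow q_*$.

For (c), validity follows from $R_dT_n\dto\chi^2_1$ and $R_d\ge q_n$. In $M_0$ the critical value $x_\varepsilon\hS_d/q$ tends to $\Lambda(q)v_0(q)x_\varepsilon$, which is the bound in (b) when $q_*=q$. Finally, consider a normal model in which $\|\mu\|^2/\sqrt n$ tends to a constant. Assumption \ref{a1}(b) holds there, because $\mu$ has i.i.d.\ normal entries. By Theorem \ref{t1}(a), both critical values have the same limits as when $\pi=0$. By \eqref{exp}, $n\hat\theta_S^2$ has a continuous limiting distribution. The test with the smaller limiting critical value therefore has the larger limiting power.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.
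\item Bengio, Y. and Y. Grandvalet (2004). No unbiased estimator of the variance of $K$-fold cross-validation. \emph{Journal of Machine Learning Research} 5, 1089--1105.
\item Bhansali, R. J., L. Giraitis and P. S. Kokoszka (2007). Convergence of quadratic forms with nonvanishing diagonal. \emph{Statistics \& Probability Letters} 77, 726--734.
\item Bousquet, O. and C. Houdr\'e (2019). Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776.
\item Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86, 1095--1122.
\item Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica} 73, 1673--1692.
\item Chen, Z. and J. J. Dongarra (2005). Condition numbers of Gaussian random matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 27, 603--620.
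\item Clart\'e, L., A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala and L. Zdeborov\'a (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.
\item Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
\item El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{Journal of Machine Learning Research} 19(5), 1--66.
\item Gohberg, I. C. and M. G. Krein (1970). \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.
\item Hsu, P. L. (1938). On the best unbiased quadratic estimate of the variance. \emph{Statistical Research Memoirs} 2, 91--104.
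\item Huang, Z., C. Wang and J. Yao (2023). A specification test for the strength of instrumental variables. arXiv:2302.14396.
\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.
\item Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015(19), 9594--9617.
\item Shao, J. and C. F. J. Wu (1989). A general theory for jackknife variance estimation. \emph{Annals of Statistics} 17, 1176--1197.
\item Xu, T., R. Zhu and X. Shao (2022). On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.
\end{list}

\end{document}
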